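# Does Preconditioning Still Select Features When Neurons Interact?

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioner can decide which of many equally good solutions a network learns. Yoshida and Nitanda proved that, for one ReLU neuron, raising the power $p$ of a covariance preconditioner moves the learned feature toward high-variance eigenspaces without changing the final loss. They left general architectures, finite samples and generalization open. We prove that this monotonicity holds for ReLU networks of every width up to a constant fraction of the input dimension, from a centered Gaussian initialization and for rotation-invariant data that need not be Gaussian. Every flow reaches a global minimizer, and every cumulative sensitivity share is strictly increasing in $p$. The range of widths is optimal up to the constant. We deduce a finite-sample version and a strict ordering of transfer risks. For networks with all layers trained, we give an exact formula for the response to $p$ at whitening, valid for any architecture, and a neuron-wise selection law for deep mean-field networks.

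## 1 Introduction

Preconditioners are usually chosen to make training faster. When the loss has many minimizers, they also affect which one is found. This raises a question: *does the spectral preference of a preconditioner determine the features of a network whose neurons interact?*

Earlier answers point in different directions. Whitening can remove information that is useful for prediction (Wadia et al., 2021), yet it can repair feature learning on anisotropic inputs (Mousavi-Hosseini et al., 2023; Zhang et al., 2025). In linear regression the outcome depends on how the target aligns with the input spectrum (Amari et al., 2021).

Yoshida and Nitanda (2025, Theorem 2.3) isolated the effect in a nonlinear model. They train one ReLU neuron on Gaussian inputs and a radial teacher with the preconditioner $\Sigma^p$. All powers reach the same loss, while the share of sensitivity in the top $k$ eigendirections is strictly increasing in $p$ for every $k$. We know of no extension of this theorem to interacting neurons.

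Their proof solves the flow in closed form, which is possible because one scalar drives all coordinates. With $m$ neurons that scalar becomes a time-dependent $m\times m$ matrix, whose values at different times need not commute. The angles between neurons also relax about $m$ times more slowly than their mean norm, so the weights have a long time to drift along the manifold of minimizers. We show that the loss has a convex structure in the Gram matrix of the neurons. We then bound the total drift in operator norm, with constants independent of width and dimension.

**The contributions are the following.**

- Our main result extends the feature-selection theorem to ReLU networks of width up to $cd$ in dimension $d$. It contains the one-neuron theorem as a special case, and its conclusion is false at width $d+1$ (Sec. 2.3).
- For networks with all layers trained, we compute the response of the learned subspace at $p=-1$ for any architecture (Sec. 2.1). We also determine the spectral profile of each growing first-layer neuron of a deep mean-field network (Sec. 2.2).
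- We carry the main result over to gradient descent on a finite sample, and show that the risk on a downstream task is strictly monotone in $p$ (Sec. 3).

## 2 Theoretical Analysis

**Setup.** Let $d\ge2$ and $x=U\Lambda^{1/2}\beta$, where $U$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. We assume that $\mathbb E\beta\beta^\top=I$, that $\beta\ne0$ almost surely, that $\mathbb Ey^2<\infty$, and that $(O\beta,y)$ has the law of $(\beta,y)$ for every orthogonal $O$. The *Gaussian model* is the case of Yoshida and Nitanda: $\beta\sim\mathcal N(0,I)$ and $y=\|\beta\|^2-d$. Unless stated otherwise, $\mathcal L=\frac12\mathbb E(f-y)^2$.

For a first layer $W\in\mathbb R^{d\times m}$, put $Q=\Lambda^{1/2}U^\top W$ and $G=Q^\top Q$. The column $Q_i\in\mathbb R^d$ is neuron $i$, and the row $q_j\in\mathbb R^m$ belongs to eigendirection $j$. With $\Sigma=U\Lambda U^\top$, the flow $\dot W=-m\Sigma^p\nabla_W\mathcal L$ becomes

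$$\dot Q=-mD\nabla_Q\mathcal L,\qquad D=\operatorname{diag}(\mu_j),\quad \mu_j=\lambda_j^{p+1}.\tag{1}$$

All powers start from the same $Q(0)=V$, with rows $v_j$. The sensitivity shares of the features $\phi=\operatorname{ReLU}(Q^\top\beta)$ are

$$\rho_j(Q)=\frac{\mathbb E\|\partial_{\beta_j}\phi\|^2}{\sum_i\mathbb E\|\partial_{\beta_i}\phi\|^2}=\frac{\|q_j\|^2}{\|Q\|_F^2}.\tag{2}$$

For a probability vector $s$ and a growth factor $\Gamma>1$, the *one-neuron profile* is

$$\bar\rho_j(p;s,\Gamma)=\Gamma^{-2}s_je^{2\mu_j\tau},\qquad\text{where }\tau\text{ solves }\sum_js_je^{2\mu_j\tau}=\Gamma^2.\tag{3}$$

Write $\ell_j=\log\lambda_j$ and $\operatorname{sp}(s)=\min_{u\in\mathbb R}\sum_js_j|\ell_j-u|$. Subscripts $\le k$ and $>k$ denote partial sums, and $\|\cdot\|$ is the Euclidean or operator norm.

We fix an arbitrary $K\ge2$ and assume $|p|\le K$ and $|\ell_j|\le K$ throughout. **The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$.**

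### 2.1 The Response of an Arbitrary Architecture at Whitening

Let $f=g_\theta(W^\top x)$ be any model, trained on any population loss $\mathcal L(Q,\theta)$ that is $C^2$ where $Q$ has rank $m<d$. The first layer follows (1), and $\dot\theta=-\nabla_\theta\mathcal L$. Let $\Pi(t)$ be the orthogonal projection onto the span of the neurons. For $m=1$ we have $\Pi_{jj}=\rho_j$.

Fix $\theta(0)$ and a matrix $V$ of rank $m$, with projection $\Pi^0$. Start from $OV$, where $O$ is a uniformly random orthogonal map of the span of $V$. An i.i.d. Gaussian initialization is a mixture of such laws.

**Theorem 2.1.** *Suppose that the flow from $V$ with $p=-1$ exists and has rank $m$ on $[0,t]$, with Gram matrix $G(\cdot)$. Then for every $k$,*

$$\frac{\mathrm d}{\mathrm dp}\Big|_{p=-1}\mathbb E\sum_{j\le k}\Pi_{jj}(t)=\frac1m\log\frac{\det G(t)}{\det G(0)}\sum_{j\le k<i}(\Pi^0_{ij})^2\log\frac{\lambda_j}{\lambda_i}.\tag{4}$$

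*If this flow has $\dot{\mathcal L}(t)<0$, the same formula holds when every run is stopped on first reaching the loss $\mathcal L(t)$.*

Appendix B contains the proof.

**Implication 1.** Depth, activation and loss enter (4) through one number. Near whitening, a larger $p$ favors high-variance directions exactly when training has expanded the volume spanned by the neurons.

### 2.2 Spectral Bias of Individual Neurons in Deep Networks

Consider the Gaussian model with $f=g_t(Q^\top\beta)$. The function $g_t:\mathbb R^m\to\mathbb R$ comprises the activations, biases and upper layers, which may be trained by any rule that is continuous in time. We assume the mean-field bounds

$$|\partial_{i_1}\cdots\partial_{i_n}g_t|\le K\,m^{-|\{i_1,\dots,i_n\}|},\qquad 0\le n\le4.\tag{5}$$

By the chain rule, (5) holds for some $K$ in a multilayer perceptron of any fixed depth and any widths, provided that its upper layers are scaled by the inverse fan-in, their weights are bounded, and the activation and its first four derivatives are bounded.

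**Theorem 2.2.** *Suppose that (5) and $\max_i\|Q_i\|\le K$ hold up to time $t\le K$. Let neuron $i$ satisfy $\|V_i\|\ge1/K$ and $\Gamma:=\|Q_i(t)\|/\|V_i\|\ge1+1/K$, and put $s=\rho(V_i)$. Then*

$$\sum_j|\rho_j(Q_i(t))-\bar\rho_j(p;s,\Gamma)|\le C\|V\|/\sqrt m.$$

*If two such runs with powers $p<p'$ are stopped at the same $\Gamma$, then $\rho_{\le k}(Q_i)$ under $p'$ exceeds its value under $p$ by at least*

$$c(p'-p)\operatorname{sp}(s)\,s_{\le k}s_{>k}-C\|V\|/\sqrt m.$$

Appendix C contains the proof.

**Implication 2.** For i.i.d. $\mathcal N(0,1/d)$ entries, $\|V\|/\sqrt m=O(m^{-1/2}+d^{-1/2})$ with high probability. Each growing neuron then follows the one-neuron profile, whatever the ratio $m/d$.

Once upper layers are trained, equal growth cannot in general be replaced by equal loss. Take one ReLU neuron with a trained readout and $\lambda_1<1$. As $p\to\infty$ we have $D\to0$, and the readout alone reaches any intermediate loss level. The shares then tend to their initial values, which are also their values at $p=-1$.

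### 2.3 Spectral Bias in ReLU Networks of Proportional Width

We now turn to the main result. Let

$$f(x)=\frac1m\sum_{i=1}^m\operatorname{ReLU}(W_i^\top x),\qquad c_y:=\mathbb E[y\operatorname{ReLU}(\beta_1)]>0.$$

For $m\ge2$ let $e=\mathbf 1/\sqrt m$, $P=I-ee^\top$ and $G_*=\frac m{m-1}P$. This is the Gram matrix of a regular simplex of unit vectors. For $m=1$ let $P=G_*=1$. Define

$$\kappa(u)=\frac{\sqrt{1-u^2}+u(\frac\pi2+\arcsin u)}{2\pi},\qquad\bar\kappa=\frac1m\sum_l\kappa((G_*)_{1l}),\qquad r_*=\frac{c_y}{\bar\kappa},$$

and the loss levels

$$\mathcal L_R=\tfrac12\mathbb Ey^2-\tfrac12\bar\kappa r_*^2+\tfrac12\bar\kappa r_*^2(1-R)^2.$$

The initialization is described by its scale $\varepsilon=\|V\|_F/(r_*\sqrt m)$, its shares $s=\rho(V)$, and its *defect*

$$\delta=\max_{k\le d}\Big\|\frac m{\|V\|_F^2}\sum_{j\le k}v_jv_j^\top-s_{\le k}G_*\Big\|.\tag{6}$$

For $R\in[\varepsilon+1/K,\,1-1/K]$, let $\rho(p,R)$ be the shares when the loss first equals $\mathcal L_R$. Let $\rho(p,1)$ be the shares at convergence.

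**Theorem 2.3.** *There are $\delta_0,a>0$, depending only on $K$, such that the following holds for all $d$ and $m$. Assume that*

$$V=VP,\qquad \varepsilon\in[1/K,1-1/K],\qquad \operatorname{sp}(s)\ge1/K,\qquad \delta\le\delta_0.$$

*Then for all $|p|\le K$ and all $R$ as above, including $R=1$:*

1. *The flow exists globally and converges, with $G\to r_*^2G_*$ and $\mathcal L\to\mathcal L_1=\min_W\mathcal L$.*
2. *For every $j$, the difference $\rho_j(p,R)-\bar\rho_j(p;s,R/\varepsilon)$ and its derivative in $p$ are at most $C\delta^as_j$ in absolute value.*
3. *For every $k=1,\dots,d-1$,*

$$\frac{\mathrm d}{\mathrm dp}\sum_{j\le k}\rho_j(p,R)\ \ge\ c\,s_{\le k}\,s_{>k}.\tag{7}$$

For $m=1$ the defect is always zero, and $K$ may be taken as large as needed. Theorem 2.3 then gives the theorem of Yoshida and Nitanda for every $p$ and every loss level. Part 2 becomes an identity, from which their small-initialization limits follow.

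For larger $m$, the hypotheses hold at random in an essentially optimal range.

**Proposition 2.4.**

*(a) Suppose that $\min_u\frac1d\sum_j|\ell_j-u|\ge2/K$. Let $Z\in\mathbb R^{d\times m}$ have i.i.d. standard Gaussian entries, and let $V$ be $ZP$ rescaled to any $\varepsilon\in[1/K,1-1/K]$. If $m\le cd$, then with probability at least $1-e^{-cd}$ the hypotheses of Theorem 2.3 hold and the right side of (7) is positive for every $k$.*

*(b) If $m=d+1$, every global minimizer has $\rho_j=1/d$ for all $j$. Hence no initialization gives both convergence to a global minimizer and strict monotonicity of the limiting shares.*

Appendix D proves both statements.

**Implication 3.** Every power produces a regular simplex of the same size, and $p$ controls how that simplex lies relative to the eigenspaces. Repeated eigenvalues are allowed. At convergence, (2) also gives the sensitivity shares of the output $f$, because the matrix of joint activation probabilities acts as a scalar on $e^\perp$.

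## 3 Consequences for Training and Generalization

### 3.1 On Finite Samples

Draw $n\ge3$ independent samples from the Gaussian model. Let $\widehat{\mathcal L}$ be the empirical loss and $\widehat\Sigma$ the empirical second moment of $x$. Starting from $Q(0)=V$, iterate

$$W\leftarrow W-\eta\,m\,\widehat\Sigma^p\,\nabla_W\widehat{\mathcal L},$$

with $\operatorname{ReLU}'(0)=0$. Stop when $\widehat{\mathcal L}$ has first dropped by at least $\mathcal L(V)-\mathcal L_R$, which is the same training-loss threshold for all $p$. Call the resulting shares $\hat\rho(p,R)$.

**Theorem 3.1.** *Assume the hypotheses of Theorem 2.3. Let $u\in(0,1)$, and suppose that*

$$\mathrm{err}:=\eta+\frac{d\log^2n}{u\sqrt n}\le c.$$

*With probability at least $1-u$, the following holds for all $-K\le p<p'\le K$, all $R\in[\varepsilon+1/K,1-1/K]$ and all $k$. Both runs stop within $C/\eta$ steps, and*

$$\hat\rho_{\le k}(p',R)-\hat\rho_{\le k}(p,R)\ge c(p'-p)s_{\le k}s_{>k}-C\,\mathrm{err}.$$

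Appendix E contains the proof. For a fixed gap $p'-p$ and a cut with $s_{\le k}$ bounded away from $0$ and $1$, $\widetilde O(d^2)$ samples suffice at every admissible width.

### 3.2 On Forward Transfer

Let $m\ge2$. Freeze the converged features and refit the readout on a new target $\alpha^\top\beta$, where $\alpha$ is independent of the data and $\mathbb E\alpha\alpha^\top=\operatorname{diag}(\sigma_j^2)$. The transfer risk is

$$\mathcal R(p)=\mathbb E_\alpha\min_{w\in\mathbb R^m}\mathbb E_\beta(w^\top\phi-\alpha^\top\beta)^2.$$

**Corollary 3.2.** *Assume the hypotheses of Theorem 2.3, with all $s_j>0$. Then*

$$\mathcal R(p)=\sum_j\sigma_j^2-\frac m{2-4\kappa(-\frac1{m-1})}\sum_j\sigma_j^2\rho_j(p,1).$$

*If $(\sigma_j^2)$ is nonincreasing and not constant, then $\mathcal R'(p)<0$. If it is nondecreasing and not constant, then $\mathcal R'(p)>0$.*

*Proof.* We have $\mathbb E[\phi\beta^\top]\alpha=\frac12Q^\top\alpha$, which lies in $e^\perp$. On that space $\mathbb E\phi\phi^\top$ is the scalar $r_*^2(\frac12-\kappa(-\frac1{m-1}))$. Also $\mathbb E\|Q^\top\alpha\|^2=mr_*^2\sum_j\sigma_j^2\rho_j$. Solving the least-squares problem gives the formula. The signs follow from (7) and the identity $\sum_j\sigma_j^2\rho_j'=\sum_{k<d}(\sigma_k^2-\sigma_{k+1}^2)\rho_{\le k}'$. ∎

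For example, spread a unit signal evenly over the top half of the spectrum, and initialize as in Proposition 2.4. Then $\mathcal R'(p)\le-c\,m/d$. At proportional width, the choice of $p$ changes a constant fraction of the downstream risk, although the loss on the source task is the same.

**Relation to prior work.** Yoshida and Nitanda observe experimentally that transfer depends on the spectral bias acquired on the source task. Zhang et al. (2025) prove transfer bounds for linear representations when two tasks share a planted subspace. In Corollary 3.2 the source task prefers no direction, so the change in risk is due to the preconditioner alone.

## 4 Limitation and Future Work

All our results keep the rotation-invariant source task. Theorem 2.3 uses a fixed readout and, for $m\ge2$, an initialization whose neurons sum to zero. Its constants depend on the spectrum, the range of $p$ and the initial scale through $K$, and it does not cover $cd<m\le d$. For trained upper layers, Theorem 2.1 is local in $p$, while Theorem 2.2 is approximate and concerns bounded times. Theorem 3.1 concerns early stopping, and we do not claim that its sample size is optimal.

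## 5 Conclusion

Covariance-power preconditioning orders the features of interacting ReLU neurons at all widths up to a constant fraction of the dimension. The ordering persists on finite samples and determines the ordering of transfer risks. It disappears at width $d+1$, where the optimal neurons span the whole input space.

## References

- S. Amari et al. When does preconditioning help or hurt generalization? ICLR, 2021.
- Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.
- A. Bietti, J. Bruna and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
- G. Braun, H. Bao, W. Huang and M. Imaizumi. Spectral gradient descent mitigates anisotropy-driven misalignment: a case study in phase retrieval. arXiv:2601.22652, 2026.
- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.
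- Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. J. Amer. Math. Soc., 2007.
- K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.
- S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki and M. Erdogdu. Gradient-based feature learning under structured data. arXiv:2309.03843, 2023.
- N. Wadia et al. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. ICML, 2021.
- K. Yoshida and A. Nitanda. How does preconditioning guide feature learning in deep neural networks? arXiv:2509.25637, 2025.
- G. Zhang and H. Liu. When the preconditioning exponent turns negative: learning-rate coupling and cross-environment generalization. arXiv:2609.30271, 2026.
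- T. Zhang et al. On the concurrence of layer-wise preconditioning methods and provable feature learning. arXiv:2502.01763, 2025.

## Appendix A Related Work

**Preconditioning and feature learning.** Mousavi-Hosseini et al. (2023), Zhang et al. (2025) and Braun et al. (2026) show that particular preconditioned updates help recover a planted feature from anisotropic inputs. They do not order the learned features along a family of powers. Zhang and Liu (2026) vary the exponent of an Adam-type method in experiments on a linear classifier.

**Symmetric models and borrowed tools.** Radial targets are studied by Hajjar and Chizat (2022) at infinite width, and by Bietti et al. (2023) for a flow on orthonormal frames. Martin et al. (2026) treat quadratic networks of proportional width.

The profile (3) and the derivative identity in Lemma C.1 are due to Yoshida and Nitanda. The function $\kappa$ is the arc-cosine kernel of Cho and Saul (2009). Optimality of the simplex among vectors of equal length is classical (see Cohn and Kumar, 2007), whereas our lengths are free. Passing to a convex function of a Gram matrix is the viewpoint of Burer and Monteiro (2003). Decomposing a ReLU Hessian under the symmetric group follows Arjevani and Field (2020).

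## Appendix B Proof of Theorem 2.1

Rotation invariance gives $\nabla_Q\mathcal L(OQ,\theta)=O\nabla_Q\mathcal L(Q,\theta)$ for all orthogonal $O$. The reflection $2\Pi-I$ fixes $Q$, so $(I-\Pi)\nabla_Q\mathcal L=0$. With $Q^+=G^{-1}Q^\top$, it follows that

$$\dot\Pi=X+X^\top,\qquad X=(I-\Pi)\dot QQ^+=-m(I-\Pi)(D-I)(\nabla_Q\mathcal L)Q^+.$$

At $p=-1$ we therefore have $\Pi\equiv\Pi^0$. The flow from $OV$ is then $OQ^0$, where $Q^0$ is the flow from $V$.

Divide by $p+1$ and let $p\to-1$. Solutions depend continuously on $p$, uniformly in $O$, so

$$\partial_p\Pi(t)=(I-\Pi^0)(\log\Lambda)\,OJO^\top+\text{transpose},\qquad J=\int_0^t\dot Q^0(Q^0)^+.$$

Since $J=\Pi^0J\Pi^0$, averaging gives $\mathbb E\,OJO^\top=\frac{\operatorname{tr}J}m\Pi^0$. Jacobi's formula gives $\operatorname{tr}J=\frac12\log(\det G(t)/\det G(0))$. Finally, $\Pi^0_{jj}=\sum_i(\Pi^0_{ij})^2$ implies

$$[(I-\Pi^0)(\log\Lambda)\Pi^0]_{jj}=\sum_i(\Pi^0_{ij})^2(\ell_j-\ell_i).$$

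When we sum over $j\le k$, the terms with $i\le k$ cancel. This proves (4).

If $\dot{\mathcal L}(t)<0$, the stopping times tend to $t$ uniformly in $O$. Since $\|\dot\Pi\|$ is at most a constant times $|p+1|$, using them changes $\Pi$ by $o(|p+1|)$. ∎

## Appendix C Proof of Theorem 2.2

The following lemma is also used in Appendix D.

**Lemma C.1.** *If $1+1/K\le\Gamma\le K^2$, then $\partial_p\bar\rho_{\le k}(p;s,\Gamma)\ge c\operatorname{sp}(s)\,s_{\le k}s_{>k}$.*

*Proof.* Differentiating (3) gives

$$\tau'=-\tau\frac{\sum_j\bar\rho_j\mu_j\ell_j}{\sum_j\bar\rho_j\mu_j},\qquad \bar\rho_j'=2\bar\rho_j\mu_j(\tau\ell_j+\tau').$$

Hence

$$\partial_p\bar\rho_{\le k}=\frac{2\tau}{\sum_j\bar\rho_j\mu_j}\sum_{j\le k<i}\bar\rho_j\mu_j\bar\rho_i\mu_i(\ell_j-\ell_i).$$

Here $\tau,\mu_j\in[c,C]$ and $\bar\rho_j\ge cs_j$. The claim follows from

$$\sum_{j\le k<i}s_js_i(\ell_j-\ell_i)=s_{>k}\sum_{j\le k}s_j(\ell_j-\ell_k)+s_{\le k}\sum_{i>k}s_i(\ell_k-\ell_i)\ge s_{\le k}s_{>k}\operatorname{sp}(s).\qquad∎$$

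*Proof of the theorem.* In the Gaussian model, integration by parts gives $\mathbb E[\beta\psi]=\mathbb E\nabla\psi$ and $\mathbb E[y\psi]=\mathbb E\operatorname{tr}\nabla^2\psi$. Applying these to $\nabla_{Q_i}\mathcal L=\mathbb E[(g-y)\,\partial_ig\;\beta]$ yields $\dot Q=-DQS$, where

$$S_{il}=m\,\mathbb E\Big[\partial_ig\,\partial_lg+(g-2)\partial_{il}g-\sum_{i',l'}G_{i'l'}\,\partial_{ili'l'}g\Big].$$

By (5), $|S_{ii}|\le C$, and $|S_{il}|\le C/m$ for $l\ne i$. Thus $\|S\|\le C$, and Grönwall's inequality gives $\|Q(t)\|\le C\|V\|$.

The off-diagonal part of column $i$ of $S$ has norm at most $C/\sqrt m$, so $\dot Q_i=-S_{ii}DQ_i+O(\|V\|/\sqrt m)$. With $\tau_i=-\int_0^tS_{ii}=O(1)$, variation of constants gives

$$Q_i(t)=e^{\tau_iD}V_i+O(\|V\|/\sqrt m).$$

The function $\tau\mapsto\log\|e^{\tau D}V_i\|$ has slope in $[c,C]$. So $\tau_i$ is within $C\|V\|/\sqrt m$ of the value $\tau$ in (3). The shares are Lipschitz as a map into $\ell^1$ on vectors of norm at least $c$, which proves the first claim. The second follows by integrating Lemma C.1. ∎

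## Appendix D Proofs of Theorem 2.3 and Proposition 2.4

Dividing $Q$ and $y$ by $r_*$ preserves (1). We therefore take $r_*=1$, so that $c_y=\bar\kappa$. Put $r_i=\sqrt{G_{ii}}$ and $\chi_{il}=G_{il}/(r_ir_l)$.

By homogeneity and rotation invariance, the second moments of $\phi$ equal their Gaussian values $r_ir_l\kappa(\chi_{il})$ (Cho and Saul, 2009). Hence

$$\mathcal L=\frac12\mathbb Ey^2-\frac{\bar\kappa}m\sum_ir_i+\frac1{2m^2}\sum_{i,l}r_ir_l\,\kappa(\chi_{il}).\tag{8}$$

In particular $\mathcal L=\mathcal L_r$ when $G=r^2G_*$. With $S=2m\nabla_G\mathcal L$, the flow is

$$\dot Q=-DQS(G),\qquad\text{that is,}\qquad\dot q_j=-\mu_jS(G)q_j.\tag{9}$$

To control derivatives in $p$, we will solve (9) for complex $p$. The transpose never includes conjugation, so $G=Q^\top Q$ is holomorphic in $Q$. The bracket $\langle\cdot,\cdot\rangle$ denotes the Hermitian Frobenius or Euclidean inner product. We assume $m\ge3$ until the end of D.3.

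### D.1 The loss as a function of the Gram matrix

We have $\kappa'(u)=\frac14+\frac{\arcsin u}{2\pi}$ and $\kappa''\ge\frac1{2\pi}$. Define

$$u_0=-\tfrac1{m-1},\qquad \gamma=\kappa'(u_0)\in[\tfrac16,\tfrac14],\qquad\kappa_1=\kappa-\tfrac1{2\pi},$$

$$h(u)=\kappa_1(u)-u\kappa'(u)=\frac{\sqrt{1-u^2}-1}{2\pi}\le0.$$

Let $b=m(\bar\kappa-\frac1{2\pi})=\kappa_1(1)+(m-1)\kappa_1(u_0)$. The function $\kappa_1(u)-u/4$ lies in $[0,Cu^2]$ and is positive at $1$. So $b\in[c,C]$, and also $\bar\kappa\in[c,C]$.

With $\omega=\frac1m\sum_ir_i-1$, equation (8) becomes

$$\mathcal L=\text{const}+\frac{\omega^2}{4\pi}+\frac{\Psi(G)}{m^2},\qquad\Psi(G)=\frac12\sum_{i,l}r_ir_l\kappa_1(\chi_{il})-b\sum_ir_i.\tag{10}$$

Set $\Delta(G)=2\nabla\Psi(G)-m\gamma ee^\top$. Its entries are

$$\Delta_{il}=\frac{\arcsin\chi_{il}-\arcsin u_0}{2\pi}\quad(i\ne l),\qquad\Delta_{ii}=\kappa_1(1)-\gamma+\frac{\sum_{l\ne i}r_lh(\chi_{il})-b}{r_i}.$$

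Substitution gives $\Delta(r^2G_*)=b(1-1/r)I$. Therefore

$$S(G)=\gamma ee^\top+\frac\omega{2\pi}\operatorname{diag}(r_i^{-1})+\frac{\Delta(G)}m,\qquad S(r^2G_*)=\gamma ee^\top+\bar\kappa\Big(1-\frac1r\Big)I.\tag{11}$$

**Lemma D.1.**

*(a) On complex symmetric matrices within distance $c$ of $\{r^2G_*:1/K\le r\le1\}$, the maps $\Delta$ and $S$ are holomorphic. They and their first two derivatives are bounded by $C$ in operator norm.*

*(b) The derivative $\mathcal H=2\nabla^2\Psi(G_*)$ of $\Delta$ at $G_*$ has all its eigenvalues in $[c,C]$.*

*(c) The function $\Psi$ is convex on the positive semidefinite cone, and $G_*$ is the unique minimizer of $\mathcal L$ on that cone.*

*Proof.* (a) On a small enough neighborhood, $|r_i|\in[c,C]$ and $\|\chi-G_*\|\le1/6$. Thus $|\chi_{il}|\le2/3$ for $i\ne l$, and $\sum_l|\chi_{il}|^2\le\|\chi\|^2\le3$.

Use $\arcsin u=u+O(|u|^2)$ and $h(u)=O(|u|^2)$. They show that $\Delta$ equals $\chi/2\pi$ plus a symmetric matrix whose absolute row sums are bounded. Hence $\|\Delta\|,\|S\|\le C$. Cauchy's estimates bound the derivatives on a smaller neighborhood.

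(b), (c) Differentiate along $G+tE$. For $i\ne l$, put $n=r_ir_l$, which is concave in $G$. Then

$$(n\kappa_1(\chi_{il}))''=\frac{\kappa''(\chi_{il})}n(E_{il}-\chi_{il}n')^2+h(\chi_{il})\,n''.$$

Both terms are nonnegative. The terms of $\Psi$ with $i=l$ are linear in $G$, and $(-br_i)''=bE_{ii}^2/(4r_i^3)$. So $\Psi$ is convex on positive definite matrices, and by continuity on the closed cone.

The same formulas at $G_*$ give

$$\langle E,\mathcal HE\rangle\ge\frac1{2\pi}\sum_{i\ne l}\Big(E_{il}-u_0\frac{E_{ii}+E_{ll}}2\Big)^2+\frac b2\sum_iE_{ii}^2\ge c\|E\|_F^2.$$

The last step uses $\sum_{i\ne l}u_0^2(E_{ii}+E_{ll})^2/4\le\sum_iE_{ii}^2$. The upper bound on the eigenvalues follows from (a).

For positive semidefinite $G\ne G_*$, convexity and (b) give

$$\Psi(G)>\Psi(G_*)+\tfrac12m\gamma\,e^\top Ge\ge\Psi(G_*).$$

Since $\omega=0$ at $G_*$, equation (10) proves (c). ∎

### D.2 A bound on the drift that is uniform in the width

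Fix a real $p_0\in[-K,K]$ and put $D_0=\Lambda^{p_0+1}$. Let $Y_0$ be a real matrix with $Y_0e=0$. Let $b_0$ lie between the smallest diagonal entry of $D_0$ and twice the largest.

**Lemma D.2.** *There is $\vartheta_1>0$, depending only on $K$, with the following property. Suppose that a complex diagonal $D$ and a complex $Q(0)$ satisfy*

$$\|D-D_0\|+\|Q(0)-Y_0\|+\|Y_0^\top Y_0-G_*\|+\|Y_0^\top D_0Y_0-b_0P\|\le\vartheta_1.$$

*Then the solution of (9) exists globally and converges, $G\to G_*$, and*

$$\int_0^\infty\|S-\gamma ee^\top\|\,\mathrm dt\le C\xi,\qquad\xi:=\|G(0)-G_*\|+\|Q(0)e\|.$$

*Proof.* Speed up time by the factor $m$. Then

$$\dot Q=-DQ(m\gamma ee^\top+T),\qquad T=\frac{m\omega}{2\pi}\operatorname{diag}(r_i^{-1})+\Delta(G),$$

and the integral to be bounded is $\int\|T\|$. We work up to the first time at which $\|Q-Y_0\|=\vartheta$. The small constant $\vartheta$ is chosen first, and then $\vartheta_1\ll\vartheta$.

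*Step 1: linearization.* Let $\mathcal S$ be the space of traceless symmetric matrices that annihilate $e$. Put $z=Qe$ and $Y=QP$, and write $Y^\top Y-G_*=\nu P+N$ with $N\in\mathcal S$. Define

$$E=N+Y_0^\top ze^\top+ez^\top Y_0,\qquad\mathcal D=m|\omega|+\|N\|+\|z\|.$$

Then $G-G_*=\nu P+E+O(\vartheta\|z\|)$ and $\operatorname{tr}E=0$. Expanding the square roots $r_i$ gives

$$\omega=\tfrac{m-1}{2m}\nu+O\big(\vartheta(|\nu|+\|N\|+\|z\|)\big).$$

Hence $\nu=\frac{2m}{m-1}\omega+O(\vartheta\mathcal D)$. Lemma D.1(a) now gives

$$T=\frac{m\omega}{2\pi}I+\nu\,\mathcal HP+\mathcal HE+O(\vartheta\mathcal D),\qquad\|T\|+\|G-G_*\|\le C\mathcal D.$$

The operator $\mathcal H$ is self-adjoint and commutes with permutations of the neurons. It therefore preserves both $\operatorname{span}(P,ee^\top)$ and its orthogonal complement, which contains $E$. In particular $P(\mathcal HP)P=h_0P$ with $h_0\in[c,C]$, and $Y_0(\mathcal HP)e=0$. Put

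$$M=P(\mathcal HE)P\in\mathcal S,\qquad w=m\gamma z+Y_0(\mathcal HE)e.$$

The exact equations are

$$\dot Y=-DQTP,\qquad\dot z=-D(m\gamma z+QTe),$$

$$\dot\omega=-\gamma\big(Q\operatorname{diag}(r_i^{-1})e\big)^\top Dz-\tfrac1m\operatorname{tr}\big(\operatorname{diag}(r_i^{-1})Q^\top DQT\big).$$

Both $Y^\top DQ$ and $Q^\top DQ$ equal $b_0P+O(\vartheta)$, and $Q\operatorname{diag}(r_i^{-1})e=O(\vartheta)$. Substituting the expansion of $T$ yields

$$\begin{aligned}\dot N&=-2b_0M+O(\vartheta\mathcal D),\\ \dot z&=-Dw+O(\vartheta\mathcal D),\\ \dot\omega&=-b_0\big(\tfrac{m-1}{2\pi}+2h_0\big)\omega+O(\vartheta\mathcal D).\end{aligned}\tag{12}$$

*Step 2: the linear system.* Drop the error terms in the first two equations, and write $\zeta=\|N\|+\|z\|$. We claim that every solution of this linear system satisfies

$$\zeta(t)\le Ce^{-ct}\zeta(0).\tag{13}$$

Consider the energy $\mathcal E=\frac14\langle E,\mathcal HE\rangle+\frac{m\gamma}2\|z\|^2$. The matrices $N$ and $E-N$ are orthogonal. By Lemma D.1(b), $\mathcal E$ is therefore comparable to $\|N\|_F^2+m\|z\|^2$. Direct computation gives

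$$2\mathcal E=\operatorname{Re}\big(\tfrac12\langle M,N\rangle+\langle w,z\rangle\big),$$

$$\dot{\mathcal E}=\operatorname{Re}\big(\tfrac12\langle M,\dot N\rangle+\langle w,\dot z\rangle\big)=-b_0\|M\|_F^2-\operatorname{Re}\langle w,Dw\rangle.$$

The first identity and Cauchy–Schwarz give $\|M\|_F^2+\|w\|^2\ge c\mathcal E$. The second then gives $\dot{\mathcal E}\le-c\mathcal E$. Since $\mathcal E(0)\le Cm\zeta(0)^2$ and $\mathcal E\ge cm\|z\|^2$, the factors of $m$ cancel, and

$$\|z(t)\|\le Ce^{-ct}\zeta(0).$$

To bound $N$ in operator norm, split $\mathcal S=\mathcal S_1\oplus\mathcal S_2$. Here $\mathcal S_1=\{P\operatorname{diag}(u)P:u\perp e\}$, and $\mathcal S_2$ consists of the matrices in $\mathcal S$ with zero diagonal. For $u\perp e$, the diagonal of $P\operatorname{diag}(u)P$ is $(1-2/m)u$. So the projection onto $\mathcal S_1$ is

$$N\mapsto\tfrac m{m-2}P\operatorname{diag}(N_{ii})P,$$

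which increases the operator norm by a factor of at most $3$.

By Young's rule, $\mathcal S_1$ and $\mathcal S_2$ are the inequivalent irreducible representations $(m-1,1)$ and $(m-2,2)$ of the symmetric group, with $\mathcal S_2=0$ when $m=3$. By Schur's lemma, $N\mapsto P(\mathcal HN)P$ is a scalar on each of them. By Lemma D.1(b), these scalars lie in $[c,C]$.

Each component of $N$ therefore solves a scalar equation with damping at least $c$ and forcing of operator norm $O(\|z\|)$. This proves (13).

*Step 3: the nonlinear system.* Apply variation of constants to (12). Use (13), and the fact that $\omega$ is damped at a rate of at least $cm$. On any finite interval before the exit time,

$$\sup\zeta+\int\mathcal D\le C\big(\zeta(0)+|\omega(0)|\big)+C\vartheta\int\mathcal D.$$

We have $\zeta(0)+|\omega(0)|\le C\xi$. For small $\vartheta$, this gives $\sup\zeta+\int\mathcal D\le C\xi\le C\vartheta_1$. Since $\|\dot Y\|\le C\mathcal D$, we obtain $\|Q-Y_0\|\le C\vartheta_1<\vartheta$. So the exit never occurs, and $\int_0^\infty\|T\|\le C\xi$.

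The exact equations now show that $Y$ converges and $z\to0$. Finally, $\|G-G_*\|$ is integrable, so its limit is zero. ∎

### D.3 Comparison with an explicit flow

Let $p$ be complex with $|p-p_0|\le\varrho$, where $\varrho$ is a small constant. Define

$$r=\varepsilon\Big(\sum_js_je^{2\mu_j\tau}\Big)^{1/2},\qquad\dot\tau=A(\tau,p):=\bar\kappa\Big(\frac1r-1\Big),\quad\tau(0)=0,\qquad\bar Q=e^{\tau D}V.$$

For $p=p_0$, the clock $\tau$ increases to a value $\tau_\infty\le C$ at which $r=1$. On $[0,\tau_\infty]$ we have $-C\le\partial_\tau A\le-c$.

The function $A$ is holomorphic and bounded on a complex neighborhood of $[0,\tau_\infty]\times\{p_0\}$ of size $c$. So $\operatorname{Re}\partial_\tau A\le-c$ on a smaller convex neighborhood. For small $\varrho$ it follows that, for all $t\ge0$,

$$|\tau(t,p)-\tau(t,p_0)|\le C\varrho,\qquad|\dot\tau|+|r-1|\le Ce^{-ct}.$$

The sequence $\ell_j$ is monotone. Summation by parts in (6) therefore gives

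$$\Big\|\sum_j\psi(\ell_j)\big(v_jv_j^\top-\varepsilon^2s_jG_*\big)\Big\|\le C\delta\,\|\psi\|_{C^1[-K,K]}.\tag{14}$$

In particular $\bar Q^\top\bar Q=r^2G_*+O(\delta)$. Since $Ve=0$, equation (11) shows that $\dot{\bar Q}=-D\bar QS(r^2G_*)$.

Subtract this equation from (9), use Lemma D.1(a), and apply Grönwall's inequality, first to the matrix and then to each row. As long as $Ce^{Ct}\delta\le c$, we obtain

$$\|Q-\bar Q\|+\|G-r^2G_*\|\le Ce^{Ct}\delta,\qquad\|q_j-\bar q_j\|\le Ce^{Ct}\delta\|v_j\|.\tag{15}$$

If $\delta=0$, then $Q=\bar Q$ for all time. Otherwise choose $t_1$ with $e^{Ct_1}=\delta^{-1/2}$, so that $\sqrt\delta+e^{-ct_1}\le2\delta^a$ for some $a>0$. We apply Lemma D.2 at time $t_1$ with

$$Y_0=e^{\tau_\infty D_0}V,\qquad b_0=\tfrac m{m-1}\,\varepsilon^2\sum_js_j\mu_je^{2\mu_j\tau_\infty}\Big|_{p=p_0}.$$

The number $b_0$ is $\frac m{m-1}$ times a weighted average of the entries of $D_0$, as required. By (14) and (15), the sum in the hypothesis of the lemma is at most $C(\varrho+\delta^a)$. This is below $\vartheta_1$ once $\varrho$ and $\delta_0$ are small. Moreover $\xi\le C\delta^a$.

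Thus $Q$ converges and $G\to G_*$. Together with Lemma D.1(c), this proves Part 1.

After $t_1$, row $j$ solves $\dot q_j=-\mu_j\gamma ee^\top q_j$ up to a linear perturbation whose integrated norm is $O(\delta^a)$. The unperturbed evolution has norm at most one and fixes $\bar q_j(t_1)$. Also, $\bar q_j$ moves by only $O(\delta^a\|v_j\|)$ after $t_1$. Hence

$$\|q_j(t,p)-\bar q_j(t,p)\|\le C\delta^a\|v_j\|,\qquad t\in[0,\infty],\quad|p-p_0|\le\varrho.\tag{16}$$

For $m\le2$, all rows of $V$ are multiples of one vector, so $\delta=0$. The gradient of (8) is locally Lipschitz where no neuron vanishes. Since $\kappa(-1)=\kappa'(-1)=0$, we have $m\nabla_Q\mathcal L=\bar\kappa(1-1/r)Q$ whenever $G=r^2G_*$. Hence $Q=\bar Q$. The limit minimizes the single-neuron terms of (8). For $m=2$ it also makes the nonnegative cross term vanish. So Part 1 holds for $m\le2$, and Part 2 is an identity.

### D.4 Monotonicity

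*At convergence.* The difference in (16) is holomorphic in $p$. This includes $t=\infty$, by Vitali's theorem. By Cauchy's estimate, its derivative at $p_0$ is also $O(\delta^a\|v_j\|)$.

*At a level $R<1$.* The reference flow reaches $r=R$ at a time $\bar t(p)\in[c,C]$. On $[0,\bar t+1]$, its loss $\mathcal L_{r(t,p)}$ has time derivative at most $-c$. The second derivatives of $\tau$ in $(t,p)$ are bounded there.

Since $\nabla_G\mathcal L=S/(2m)$, the loss is $C$-Lipschitz in $G$ for the operator norm. By (15) and Cauchy's estimate, $\mathcal L-\mathcal L_r$ and its $p$-derivative are $O(\delta)$ on this interval. Its time derivative is also $O(\delta)$, because

$$\dot{\mathcal L}=-\tfrac1m\operatorname{tr}(SQ^\top DQS),$$

and the same expression with $\bar Q$ and $S(r^2G_*)$ equals $\frac{\mathrm d}{\mathrm dt}\mathcal L_r$.

By the implicit function theorem, the true hitting time and its $p$-derivative differ from those of $\bar t$ by $O(\delta)$. By (9), (15) and Cauchy's estimate, $q_j-\bar q_j$ and its first derivatives in $(t,p)$ are $O(\delta\|v_j\|)$.

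*Conclusion.* Recall that $\|v_j\|^2=m\varepsilon^2s_j$. In both cases, the state at level $R$ therefore satisfies

$$\|q_j\|^2/m=R^2\bar\rho_j(p;s,R/\varepsilon)+O(\delta^as_j),$$

with the same bound on the $p$-derivative of the error. Dividing by the sum over $j$ proves Part 2.

The errors $\partial_p(\rho_j-\bar\rho_j)$ sum to zero. Hence

$$|\partial_p(\rho_{\le k}-\bar\rho_{\le k})|\le C\delta^a\min(s_{\le k},s_{>k})\le2C\delta^as_{\le k}s_{>k}.$$

For small $\delta_0$, Lemma C.1 now gives (7). ∎

### D.5 Proof of Proposition 2.4

(a) Let $z_j$ be the rows of $Z$, and put $B_k=\sum_{j\le k}Pz_jz_j^\top P$. Fix a small $\vartheta\in(0,1)$. Apply Bernstein's inequality for sums of squared Gaussians on a $1/4$-net of the sphere with at most $9^m$ points. A union bound gives

$$\Pr\Big[\max_k\|B_k-kP\|>\vartheta d\Big]\le2d\,9^me^{-c\vartheta^2d}.$$

Outside this event, taking traces gives $s_{\le k}=k/d+O(\vartheta)$. Also $mB_k/\operatorname{tr}B_d=(k/d)G_*+O(\vartheta)$. Thus $\delta=O(\vartheta)$, and summation by parts gives $\operatorname{sp}(s)\ge2/K-O(\vartheta)$.

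Choose $\vartheta$ small, and then $m/d$ small. The hypotheses then hold with the stated probability. All $s_j$ are positive almost surely.

(b) For $m=d+1$, the matrix $G_*$ has rank $d$, so it is the Gram matrix of vectors in $\mathbb R^d$. By Lemma D.1(c), every minimizer has $Q^\top Q=G_*$. All $d$ singular values of $Q$ are then equal, so $QQ^\top$ is a multiple of the identity. ∎

## Appendix E Proof of Theorem 3.1

Let $\mathbb E_n$ denote the sample average. Let $H$ range over $\mathbb R^d$ and all intersections of two open half-spaces bounded by hyperplanes through the origin. Put

$$\Xi=\sup_H\|(\mathbb E_n-\mathbb E)\mathbf 1_H\beta\beta^\top\|+\sup_H\|(\mathbb E_n-\mathbb E)\mathbf 1_H\,y\beta\|.$$

Symmetrize, and condition on the sample. By Sauer's lemma, the sets $H$ cut out at most $(n+1)^{2d}+1$ subsets of it. Both norms can be evaluated, up to a factor of $2$, on a net of $9^d$ unit vectors.

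The expected maximum modulus of $L$ Rademacher sums is at most $\sqrt{2\log(2L)}$ times the largest Euclidean norm of their coefficient vectors. Therefore

$$\mathbb E\,\Xi\le C\sqrt{\frac{d\log n}n}\;\mathbb E\Big[\max_{l\le n}\big(\|\beta^{(l)}\|+|y^{(l)}|\big)\,\|\mathbb E_n\beta\beta^\top\|^{1/2}\Big]\le\frac{Cd\log^2n}{\sqrt n}.$$

The last step uses Cauchy–Schwarz and two standard Gaussian bounds: $\mathbb E\max_l(\|\beta^{(l)}\|+|y^{(l)}|)^2\le Cd\log^2n$, and $\mathbb E\|\mathbb E_n\beta\beta^\top\|\le C$ for $n\ge d$. By Markov's inequality, $\Xi\le C\,\mathrm{err}$ with probability at least $1-u$. The rest of the argument is deterministic.

With $H_{il}=\{Q_i^\top\beta>0,\ Q_l^\top\beta>0\}$, we have

$$m\nabla_{Q_i}\widehat{\mathcal L}=\frac1m\sum_l\mathbb E_n[\mathbf 1_{H_{il}}\beta\beta^\top]Q_l-\mathbb E_n[\mathbf 1_{H_{ii}}y\beta].$$

When the neurons are bounded, this is within $C\Xi$ of its population value. The same holds for $\widehat{\mathcal L}-\frac12\mathbb E_ny^2$, which is built from the same averages. The Cauchy integral formula for matrix powers gives $\|\widehat\Sigma^p-\Sigma^p\|\le C\Xi$.

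The population gradient is

$$m\nabla_{Q_i}\mathcal L=\frac1m\sum_l\Big[\kappa'(\chi_{il})Q_l+\frac{r_l\sqrt{1-\chi_{il}^2}}{2\pi r_i}Q_i\Big]-\frac{c_y}{r_i}Q_i.$$

Its coefficients are Lipschitz functions of the angles and lengths when all $r_i\in[c,C]$. In that region it is bounded and Lipschitz for the norm $\max_i\|Q_i\|$, uniformly in $m$.

In the Gaussian model $c_y=1/\sqrt{2\pi}$, so $r_*\in[c,C]$. By (15), the population flow stays in such a region on $[0,\bar t+1]$. The discrete Grönwall inequality shows that the $l$-th iterate is within $C\,\mathrm{err}$ of $Q(l\eta)$ in this norm, for $l\eta\le\bar t+1$.

By D.4, the population loss decreases at a rate of at least $c$ on this interval. So the empirical stopping time, measured as $l\eta$, is within $C\,\mathrm{err}$ of the population hitting time. At these times the two weight matrices differ by at most $C\sqrt m\,\mathrm{err}$ in Frobenius norm, and each has Frobenius norm at least $c\sqrt m$. Hence

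$$\sum_j|\hat\rho_j(p,R)-\rho_j(p,R)|\le C\,\mathrm{err}.$$

Integrating (7) from $p$ to $p'$ completes the proof. ∎
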